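# Stochastic Pushdown Parity Games Cannot Be Played in a Hurry

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fridman and Zimmermann showed that a pushdown parity game has the same winner as a finite-duration variant. We show that nothing of this kind holds, even in the limit, for pushdown games with two players and chance moves. There is a single such game with two colors whose value is neither a limit nor a finitely iterated limit of the values of any computable family of finite games. The reason is that these games can simulate infinite plays of games on counter machines. With two colors, deciding whether the value is 1 is $\Sigma^1_1$-complete, and the possible values are exactly the reals in $[0,1]$ with a $\Sigma^1_1$ left cut.

## 1 Introduction

Games of infinite duration are a standard model of reactive systems, and games on pushdown graphs cover systems with recursion. In general, no finite prefix of a play determines its winner. McNaughton [10] asked whether a referee can nevertheless stop every play and name a winner, without changing which player has a winning strategy. For Muller games on finite graphs he achieved this by keeping scores and stopping when one of them reaches a threshold. Fearnley and Zimmermann [3] lowered the threshold to three.

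Fridman and Zimmermann [5] took this idea to infinite graphs. Their *stair-scores* treat a completed procedure call as a single step. Building on Walukiewicz's reduction [14], they proved that an exponential threshold preserves the winner of every pushdown parity game, and they proposed extending the result to other classes of games. Hague, Meyer, Muskalla and Zimmermann [6] carried the underlying counters over to collapsible pushdown systems, at the price of larger thresholds.

Here we keep the ordinary stack and add chance moves. A game now has a value, which is the winning probability under best play. Etessami and Yannakakis [2] showed that no algorithm approximates such values, even when the objective is just to empty the stack. So no computable threshold can guarantee a prescribed error.

This leaves open the natural counterpart of the theorem of [5]: do the values of suitable finite-duration games *converge* to the true value as the thresholds grow? For emptying the stack they do, since it suffices to stop after $k$ rounds. For parity conditions and chance moves alone, we show that stair-scores converge if the thresholds for the different colors are sent to infinity one after the other.

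Our main result is that with two players the answer is negative for every computable way of keeping score and every finite number of nested limits. One fixed game with two colors defeats all such schemes, because its value is not hyperarithmetical. Moreover, every scheme errs by at least $1/2$ on some game of value 0 or 1, so in the worst case it does no better than tossing a coin. A matching upper bound determines exactly which reals are values of games with two colors.

The undecidability proof for approximation in [2] starts from probabilistic finite automata. Their values are suprema of computable sequences, so that proof cannot exclude iterated limits. The closest result on high undecidability known to us is due to Mitani, Kobayashi and Tsukada [12], who show that model checking a probabilistic higher-order fixpoint logic is $\Sigma^1_1$-hard and $\Pi^1_1$-hard. That logic has operators that compare probabilities exactly, which a game cannot do.

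To prove our results, we simulate games on counter machines. One player writes counter values on the stack and the other may challenge them. Challenges are decided by Freivalds's weak equality test [4], which Condon and Lipton [1] used to check finite computations. The test is almost always inconclusive, and running it destroys the data being compared. A finite computation can be presented again from the start, but restarting an infinite play would spoil its sequence of colors. Our new ingredient is to have each configuration written in many copies. A challenge consumes only one copy of the preceding configuration, so the simulation never has to go back.

Section 2 fixes notation. Section 3 examines stair-scores under chance and defines finite-duration schemes in general. Section 4 gives the simulation, from which Section 5 derives the main theorem. Section 6 contains the upper bound.

## 2 Preliminaries

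Let $[n]=\{0,\dots,n-1\}$. A set $S\subseteq\mathbb N$ is $\Sigma^1_1$ if it is defined by a formula $\exists X\subseteq\mathbb N\;\varphi(x,X)$ with $\varphi$ arithmetical. It is *hyperarithmetical* if both $S$ and its complement are $\Sigma^1_1$. We use the following facts [13, Chapter 16].

- The class $\Sigma^1_1$ is closed under conjunction, disjunction and quantification over numbers.
- Arithmetical sets are hyperarithmetical, and so are sets computable from a hyperarithmetical set. No $\Sigma^1_1$-complete set is hyperarithmetical.
- For every $\Sigma^1_1$ set $S$ there is a uniformly decidable family of trees $T_x\subseteq\mathbb N^*$ such that $x\in S$ if and only if $T_x$ has an infinite branch.

The *left cut* of a real $\xi$ is $\{r\in\mathbb Q\mid r<\xi\}$. A real is called arithmetical or hyperarithmetical if its left cut is.

From probability theory [15] we use that bounded submartingales and non-negative supermartingales converge almost surely. We also use Lévy's zero-one law: the conditional probability of a measurable set of plays, given the first $t$ steps, converges almost surely to the indicator of that set.

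### 2.1 Stochastic Parity Games

A *stochastic parity game* $\mathcal G$ has a countable set $V$ of vertices, an initial vertex, and a coloring $\mathrm{col}\colon V\to[n]$. Each vertex has a finite non-empty set of successors and belongs to Player 0 (he), Player 1 (she), or chance. A chance vertex carries a rational probability distribution on its successors.

A *play* is an infinite path from the initial vertex. The set $W$ of plays won by Player 0 consists of those whose least color seen infinitely often is even. We say that $\mathcal G$ has *two colors* if $n=2$. In this case, Player 0 has to see color 0 infinitely often.

A *strategy* assigns a distribution on successors to each play prefix that ends in a vertex of the player. Strategies $\sigma$ for Player 0 and $\tau$ for Player 1 induce a probability measure $\Pr^{\sigma,\tau}$ on plays.

**Theorem 1 ([8, 9]).** *In every stochastic parity game, $\sup_\sigma\inf_\tau\Pr^{\sigma,\tau}(W)=\inf_\tau\sup_\sigma\Pr^{\sigma,\tau}(W)$.*

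This number is the *value* $\mathrm{val}(\mathcal G)$.

### 2.2 Pushdown and Counter Games

A *stochastic pushdown game* is given by a finite set of states, each with an owner and a color, a finite stack alphabet, and finitely many transitions. A transition reads the state and the top symbol, changes the state, and replaces the top symbol by at most two symbols. The bottom symbol $\bot$ is never removed or duplicated. Some transition is always applicable, and in chance states the applicable transitions have rational probabilities summing to one. The vertices are the configurations $(q,\gamma)$, with the top of the stack on the left. Plays start in $(q_{\mathrm{in}},\bot)$.

**Example 1.** Let $p$ and $q$ be chance states of colors 0 and 1, with $p$ initial. From $(p,\bot)$ the play moves to $(q,A\bot)$. In state $q$ with $A$ on top, a fair coin decides whether to push or pop an $A$. From $(q,\bot)$ the play returns to $(p,\bot)$. The symmetric random walk is recurrent, so the value is 1.

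A *counter game* has finitely many colored states and $d$ counters over $\mathbb N$, which are initially zero. Each state carries one instruction of the following kinds.

- Increment counter $j$ and go to $s'$.
- If counter $j$ is zero, go to $s'$. Otherwise decrement it and go to $s''$.
- Go to $s'$ or $s''$, as chosen by a specified owner: Player 0, Player 1, or a fair coin.

Its vertices are the pairs $(s,\mathbf x)$ with $\mathbf x\in\mathbb N^d$. Instructions of the first two kinds suffice to evaluate any computable function [11].

## 3 Finite-Time Stochastic Pushdown Games

We begin with the scoring functions of [5]. Let $w=w(0)\cdots w(t)$ be a play prefix in a pushdown game. If $t\ge1$, let $l<t$ be the last position whose stack height is at most that of $w(t)$. If $t=0$, let $l=-1$. Write $w'=w(0)\cdots w(l)$, and let $e$ be the least color in $w(l+1)\cdots w(t)$.

**Definition 2 (Stair-scores [5]).** The empty word has score 0 for every color $c$, and
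$$
\mathsf{StairSc}_c(w)=\begin{cases}\mathsf{StairSc}_c(w')&\text{if } e>c,\\ \mathsf{StairSc}_c(w')+1&\text{if } e=c,\\ 0&\text{if } e<c.\end{cases}
$$

For positive thresholds $k_0,\dots,k_{n-1}$, the game $\mathcal G[k_0,\dots,k_{n-1}]$ stops as soon as some $\mathsf{StairSc}_c$ reaches $k_c$, and Player $c\bmod 2$ wins. This color is unique, because only the score of $e$ can be larger at $w$ than at $w'$. The length of plays is bounded [5].

**Theorem 3 ([5]).** *For every pushdown game $\mathcal G$ without chance states there is an exponentially bounded $k_{\mathcal G}$ such that $\mathcal G$ and $\mathcal G[k,\dots,k]$ have the same winner for all $k>k_{\mathcal G}$.*

In Example 1, equal thresholds give a wrong answer even in the limit. Consider a visit to $(q,A^i\bot)$ with $i\ge1$ at which color 1 has score $k_1-j$. Let $g_j$ be the probability that the height drops below $i$ and the score stays below $k_1$ before that move. After a push the score is $k_1-j+1$, and it has this value again when the height first returns to $i$. Hence
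$$g_0=0,\qquad g_j=\tfrac12+\tfrac12g_{j-1}^2 .$$
It follows that $g_j\to1$ and
$$\frac1{1-g_j}-\frac1{1-g_{j-1}}=\frac1{1+g_{j-1}}\longrightarrow\frac12 .$$
So $1-g_j\sim2/j$, which is Kolmogorov's estimate for a critical branching process. Player 0 has to survive $k_0-1$ excursions, each starting with score 1. Thus $\mathrm{val}(\mathcal G[k_0,k_1])=g_{k_1-1}^{\,k_0-1}$ for $k_0,k_1\ge2$, and
$$\lim_{k\to\infty}\mathrm{val}(\mathcal G[k,k])=\exp(-2),\qquad\text{although }\mathrm{val}(\mathcal G)=1 .$$

In the absence of players, nested limits repair this.

**Lemma 4.** *If all states of $\mathcal G$ belong to chance, then*
$$\mathrm{val}(\mathcal G)=\lim_{k_0\to\infty}\cdots\lim_{k_{n-1}\to\infty}\mathrm{val}(\mathcal G[k_0,\dots,k_{n-1}]).$$

*Proof.* Fix a play whose least recurring color is $c$. The scores of smaller colors are bounded, since these colors occur finitely often. The play has infinitely many *stairs*, that is, positions whose stack height is never undercut later. If $w$ ends in a stair other than the first, then $w'$ ends in the preceding stair. Along the stairs, the score of $c$ is therefore increased infinitely often and reset only finitely often. So it is unbounded.

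Whether Player 0 wins the stopped play is monotone in each threshold, so all the limits exist. Let $k_0,\dots,k_{c-1}$ exceed the bounds on their scores. For every $k_c$, color $c$ then stops the play once the remaining thresholds are large enough. Hence the iterated limit of the outcome is the outcome of the infinite play. Now apply bounded convergence $n$ times. ∎

A single player is enough to break the repair.

**Example 2.** In a state of color 1, Player 0 pushes as many symbols as he likes. He then moves to a chance state of color 0, where a fair coin repeatedly decides whether to pop or to do nothing. On the empty stack, the play enters a sink of color 1. The value is 0.

In $\mathcal G[k_0,k_1]$, however, Player 0 can push $k_1-2$ symbols. At each height he wins with probability at least $2^{-k_0}$, by idling $k_0$ times. The iterated limit of Lemma 4 is therefore 1. The opposite order of limits fails on Example 1, where it yields 0.

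One might try other scores or further parameters. The next definition covers all computable attempts of this kind.

**Definition 5.** A *finite-duration scheme* consists of operators $L_1,\dots,L_m\in\{\inf,\sup,\liminf,\limsup\}$ and an algorithm. Given a stochastic pushdown game $\mathcal G$ and $k_1,\dots,k_m\in\mathbb N$, the algorithm outputs a game $\mathcal G_{k_1,\dots,k_m}$ on a finite tree, with rational probabilities and a winner at each leaf. The *estimate* of the scheme is
$$\mathrm{est}(\mathcal G)=\underset{k_1}{L_1}\cdots\underset{k_m}{L_m}\ \mathrm{val}(\mathcal G_{k_1,\dots,k_m}).$$

No rate of convergence is required, and the finite games need not resemble $\mathcal G$.

**Lemma 6.** *For every scheme, the relation $r<\mathrm{est}(\mathcal G)$ between rationals and games is arithmetical.*

*Proof.* The value of a finite game is a rational number, computable by backward induction. Suppose that the relation $r<f(k)$ is arithmetical, possibly with further parameters. Then $r<\sup_kf(k)$ is expressed by $\exists k\;r<f(k)$, and $r<\inf_kf(k)$ is expressed by $\exists r'>r\;\forall k\;r'<f(k)$. The other two operators are compositions of these. ∎

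## 4 Simulating Counter Games

Fix a counter game $\mathcal M$ with $d$ counters and colors in $[n]$, where $n$ is even. Fix a rational $0<\alpha<1/2$, and put $\theta=\alpha^2/2$. We construct a stochastic pushdown game $\mathcal G(\mathcal M,\alpha)$ with colors in $[n]$.

The *record* of $\mathbf x\in\mathbb N^d$ is the word $Z_JA_1^{x_1}\cdots A_d^{x_d}$, where $J=\{j\mid x_j=0\}$. A *pile* is a non-empty sequence of records, not necessarily equal, followed by a separator $\triangleleft$. When Player 0 *pushes a pile*, he chooses it symbol by symbol. The finite control enforces the format and supplies the correct sets $J$.

The game has a sink $\mathsf{win}$ of color 0 and a sink $\mathsf{lose}$ of color 1. At the start, Player 0 pushes a pile in which the control allows only records of $\mathbf 0$. The play then proceeds in phases, beginning with a phase for the initial state of $\mathcal M$. We call the topmost pile at the start of a phase the *old pile*. A phase for state $s$ runs as follows.

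1. **Settlement.** The play visits a state of color $\mathrm{col}(s)$. Player 0 may *settle*, which leads to $\mathsf{win}$ with probability $\alpha$ and to $\mathsf{lose}$ otherwise. If he does not, Player 1 may settle, which leads to $\mathsf{win}$ with probability $1-\alpha$ and to $\mathsf{lose}$ otherwise.

2. **Instruction.** The instruction of $s$ is resolved. A choice is made by its owner, and a zero test is read off the top symbol $Z_J$. The control stores the resulting state $s'$ and counter update $\mathbf u\in\{-1,0,1\}^d$.

3. **Proposal.** Player 0 pushes a new pile.

4. **Response.** Player 1 may *accept*, which starts a phase for $s'$. Otherwise she names a counter $j$ and discards records of the new pile until she *selects* the one on top. If she discards them all, the play moves to $\mathsf{win}$.

5. **Comparison.** The rest of the new pile and the top record of the old pile are popped. Meanwhile, chance runs the test described below. The test leads to $\mathsf{win}$, leads to $\mathsf{lose}$, or is *inconclusive*. In the last case the play returns to step 3, unless the old pile has no record left. Then the pile is *exhausted*, and the play moves to $\mathsf{lose}$.

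To describe the test, let $x$ be entry $j$ of the old record and $y$ entry $j$ of the selected record. Put $a=x+u_j+1$ and $b=y+1$. After the selection, chance draws a pair
$$
(\lambda,\mu)=\begin{cases}(\theta,\theta)&\text{with probability }1-\alpha,\\ (\theta^2,1)&\text{with probability }\alpha/2,\\ (1,\theta^2)&\text{with probability }\alpha/2.\end{cases}
$$
It then performs $b$ independent trials with success probability $\mu$ and $a$ independent trials with success probability $\lambda$. There is one trial for each $A_j$ popped from the two records, and the control adds the remaining ones. If some trial fails, the test is inconclusive. Otherwise the first pair leads to $\mathsf{win}$ and the other two lead to $\mathsf{lose}$. This is a weighted form of Freivalds's test [4], and it needs only finitely many states.

All states whose color has not been specified get the odd color $n-1$. Each comparison consumes a record of the old pile, so a phase contains finitely many comparisons. A play that avoids the sinks is therefore of one of two kinds. Either Player 0 pushes forever and loses, or there are infinitely many phases, and the colors of the simulated states determine the winner.

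**Lemma 7.** *If $a=b$, the test is conclusive with probability $\theta^{2a}$, and a conclusive test leads to $\mathsf{win}$ with probability $1-\alpha$. If $a\ne b$, a conclusive test leads to $\mathsf{win}$ with probability at most $\alpha$.*

*Proof.* The test leads to $\mathsf{win}$ with probability $(1-\alpha)\theta^{a+b}$ and to $\mathsf{lose}$ with probability $\frac\alpha2(\theta^{2a}+\theta^{2b})$. This gives the first claim. If $a\neq b$, then $2\min(a,b)\le a+b-1$. The probability of $\mathsf{lose}$ is then at least $\frac\alpha2\theta^{a+b-1}=\theta^{a+b}/\alpha$, which gives the second claim. ∎

**Theorem 8.** *For every counter game $\mathcal M$ with colors in $[n]$, $n$ even, and every rational $0<\alpha<1/2$,*
$$\mathrm{val}(\mathcal G(\mathcal M,\alpha))=\alpha+(1-2\alpha)\,\mathrm{val}(\mathcal M).$$

Write $v$ for the right-hand side. For a pair of strategies, let $p_{\mathsf{win}}$ and $p_{\mathsf{lose}}$ be the probabilities of reaching the two sinks, and let $p_\infty=1-p_{\mathsf{win}}-p_{\mathsf{lose}}$. We prove a more detailed statement, which is needed again in Section 5.

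**Lemma 9.** *Let $\varepsilon>0$.*

*(a) Player 0 has a strategy such that, against every strategy of Player 1, he wins almost every play that avoids the sinks, and $p_{\mathsf{win}}+(1-\alpha)p_\infty\ge v-\varepsilon$.*

*(b) Player 1 has a strategy such that, against every strategy of Player 0, she wins almost every play that avoids the sinks, and $p_{\mathsf{win}}+\alpha p_\infty\le v+\varepsilon$.*

*Proof.* Let $\delta=\varepsilon/3$.

(a) Choose a strategy $\sigma$ in $\mathcal M$ that guarantees $\mathrm{val}(\mathcal M)-\delta$. For a play prefix $h$ of $\mathcal M$, let $z(h)$ be the infimum, over all $\tau$, of the probability of $W$ when $h$ is continued by $\sigma$ and $\tau$. If Player 0 or chance moves at $h$, then $z(h)$ is the expectation of $z$ after that move. If Player 1 moves, it is the minimum of $z$ over her moves.

Player 0 keeps track of the simulated prefix $h$. He settles if and only if $z(h)<\delta$, follows $\sigma$ in step 2, and pushes only correct records. Number the phases from 0. If a pile would become the old pile of phase $t$, with counter vector $\mathbf x$, he gives it $N$ records, where $N$ satisfies
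$$\bigl(1-\theta^{\,2\max_jx_j+4}\bigr)^N\le\delta\,2^{-t-1}.$$
Every test in phase $t$ has $a=b\le\max_jx_j+2$, and exhaustion requires $N$ inconclusive tests. By Lemma 7, the probability that any pile is ever exhausted is at most $\delta$.

Fix a strategy of Player 1, and consider first the plays that avoid the sinks. Extend the simulated prefix to an infinite play of $\mathcal M$: if the simulation stops, continue with $\sigma$, the coin, and arbitrary fixed moves for Player 1. Given the entire past, the moves of Player 0 and of chance have the distributions prescribed by $\sigma$ and $\mathcal M$. So the extended play has law $\Pr^{\sigma,\tau'}$, where $\tau'(h)$ is the conditional distribution of Player 1's simulated move given $h$.

Under this law, the conditional probability of $W$ given $h$ is at least $z(h)$. A play that avoids the sinks has infinitely many phases and satisfies $z(h)\ge\delta$ throughout. By Lévy's law, almost every such play is won by Player 0.

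For the inequality, observe the play step by step, counting each settlement and each comparison as a single step. Define
$$Y=\alpha+(1-2\alpha)z(h)\in[\alpha,1-\alpha]$$
outside the sinks, $Y=1$ in $\mathsf{win}$, and $Y=0$ in $\mathsf{lose}$. As an exception, $Y$ keeps its previous value if $\mathsf{lose}$ is entered by exhaustion. Initially $Y\ge v-\delta$. It changes only in the following ways.

- A simulated move does not decrease its expectation.
- A conclusive test, or a settlement by Player 1, gives it expectation $1-\alpha\ge Y$.
- If Player 1 discards the whole new pile, it rises to 1.
- A settlement by Player 0 gives it expectation $\alpha\ge Y-\delta$. This happens at most once.

Adding $\delta$ after a settlement by Player 0 thus turns $Y$ into a bounded submartingale. Hence the limit of $Y$ has expectation at least $v-2\delta$. This expectation is at most $p_{\mathsf{win}}+(1-\alpha)p_\infty+\delta$, where the last term accounts for exhaustion. The claim follows.

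(b) By Theorem 1, there is a strategy $\tau$ in $\mathcal M$ that keeps the probability of $W$ at most $\mathrm{val}(\mathcal M)+\delta$. Now let $z(h)$ be the supremum, over all $\sigma$, of the probability of $W$ when $h$ is continued by $\sigma$ and $\tau$.

Player 1 settles if and only if $z(h)>1-\delta$, and follows $\tau$ in step 2. She accepts a pile if all its records encode the correct next counter vector. Otherwise she selects a wrong record and a counter on which it is wrong. By induction, all records of the old pile encode the current vector. So zero tests are resolved correctly, and every comparison has $a\ne b$.

Fix a strategy of Player 0. If he pushes forever, he loses. In a play with infinitely many phases, $z(h)\le1-\delta$ holds throughout. As in (a), the extended simulated play has law $\Pr^{\sigma',\tau}$ for some $\sigma'$, and the conditional probability of $W$ given $h$ is at most $z(h)$. By Lévy's law, Player 1 wins almost every such play.

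Define $Y$ from $z$ as before, but without the exception for exhaustion. Initially $Y\le v+\delta$. Simulated moves do not increase its expectation, and exhaustion lowers it to 0. A conclusive test or a settlement by Player 0 gives it expectation at most $\alpha\le Y$. A settlement by Player 1, which happens at most once, gives it expectation $1-\alpha\le Y+\delta$. Hence $Y$ converges almost surely, and its limit has expectation at most $v+2\delta$. This expectation is at least $p_{\mathsf{win}}+\alpha p_\infty$. ∎

*Proof of Theorem 8.* With the strategy from (a), Player 0 wins with probability $p_{\mathsf{win}}+p_\infty\ge v-\varepsilon$. Against the strategy from (b), he wins with probability $p_{\mathsf{win}}\le v+\varepsilon$. ∎

## 5 Main Theorem

We can now show that Theorem 3 has no counterpart for games with two players and chance.

**Theorem 10.**

*(i) There is a stochastic pushdown game $\mathcal G^*$ with two colors whose value is not hyperarithmetical. No finite-duration scheme satisfies $\mathrm{est}(\mathcal G^*)=\mathrm{val}(\mathcal G^*)$.*

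*(ii) For every finite-duration scheme there is a stochastic pushdown game $\mathcal G$ with two colors such that $\mathrm{val}(\mathcal G)\in\{0,1\}$ and $|\mathrm{est}(\mathcal G)-\mathrm{val}(\mathcal G)|\ge1/2$.*

The constant in (ii) is optimal, as the scheme that tosses a fair coin shows.

The proof rests on two lemmas. Both use the classical encoding of infinite branches by recurring computations (see Harel [7]). Given a $\Sigma^1_1$ set $S$ with trees $T_x$, the *branch game* is the following counter program, which is started with $x$ in a counter.

The program maintains a sequence in $\mathbb N^*$, initially empty. Repeatedly, Player 0 picks a number by incrementing a counter for as long as he likes. The program appends this number to the sequence and checks whether the result lies in $T_x$. If it does, the program visits a state of color 0, and otherwise it loops forever. All other states have color 1. The value is 1 if $x\in S$ and 0 otherwise.

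**Lemma 11.** *Every $\xi\in[0,1]$ with a $\Sigma^1_1$ left cut is the value of a stochastic pushdown game with two colors.*

*Proof.* The cases $\xi=0$ and $\xi=1$ are trivial. Otherwise choose a rational $0<\alpha<\min(\xi,1-\xi)$ and put $\xi'=(\xi-\alpha)/(1-2\alpha)\in(0,1)$. The left cut $S$ of $\xi'$ is again $\Sigma^1_1$.

Consider the following counter game $\mathcal M$. In states of color 1, Player 0 picks numbers $i$ and $m$, and then $m$ coin tosses produce a uniformly distributed number in $[2^m]$. If this number is at least $i$, he loses. Otherwise the branch game for $S$ is played on the code of $i/2^m$.

The choice of $i$ and $m$ is worth $i/2^m$ if this is smaller than $\xi'$, and 0 otherwise. So $\mathrm{val}(\mathcal M)=\xi'$, and $\mathcal G(\mathcal M,\alpha)$ has value $\xi$ by Theorem 8. ∎

**Lemma 12.** *Let $S$ be a $\Sigma^1_1$ set. From $x$ one can compute a stochastic pushdown game $\mathcal H_x$ with two colors that has value 1 if $x\in S$, and that Player 1 wins almost surely if $x\notin S$.*

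*Proof.* Let $\mathcal M_x$ load $x$ into a counter and start the branch game. In $\mathcal H_x$, Player 0 first pushes a positive number of *chips*, in states of color 1. Then $\mathcal G(\mathcal M_x,1/3)$ is played repeatedly on top of the chips.

When a run of this game reaches $\mathsf{win}$ or $\mathsf{lose}$, the stack is popped down to the chips, and one chip is added or removed, respectively. If no chip is left, Player 0 is *ruined*, and the play enters a sink of color 1. Otherwise it visits color 0, and the next run begins.

Let $C_i$ be the number of chips after run $i$, kept constant after ruin or once a run fails to end. Fix $\varepsilon>0$, and put $\varepsilon_i=\varepsilon2^{-i}$ for $i\geq 1$.

Suppose that $x\in S$, so that $v=2/3$. In run $i$, Player 0 uses Lemma 9(a) with $\varepsilon_i$. Conditionally on the past, this gives $2p_{\mathsf{lose}}-p_{\mathsf{win}}\le3\varepsilon_i$. If the run takes place, then $C_{i-1}\ge1$, and the conditional expectation of $2^{-C_i}$ is
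$$2^{-C_{i-1}}\bigl(1-\tfrac12p_{\mathsf{win}}+p_{\mathsf{lose}}\bigr)\le2^{-C_{i-1}}+\varepsilon_i .$$
So the probability of ruin is at most $2^{-C_0}+\varepsilon$. Player 0 wins all plays with infinitely many runs, and almost all plays with a run that does not end. As $C_0$ and $\varepsilon$ are his to choose, the value is 1.

Suppose that $x\notin S$, so that $v=1/3$. If Player 0 pushes chips forever, he loses, so we may condition on $C_0$. In run $i$, Player 1 uses Lemma 9(b) with $\varepsilon_i$. This gives
$$p_{\mathsf{win}}-p_{\mathsf{lose}}\le2p_{\mathsf{win}}-p_{\mathsf{lose}}\le3\varepsilon_i .$$
Hence $C_i+3\sum_{j>i}\varepsilon_j$ is a non-negative supermartingale, and $C_i$ converges almost surely. Every completed run changes $C_i$ by one, so almost surely only finitely many runs are completed. Then either Player 0 is ruined, or some run does not end, and Player 1 wins that run almost surely. ∎

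*Proof of Theorem 10.* Let $S$ be $\Sigma^1_1$-complete.

(i) Put $\xi=\sum_{x\in S}4^{-x-1}$. A rational is smaller than $\xi$ if and only if it is smaller than the sum over some finite subset of $S$. So the left cut of $\xi$ is $\Sigma^1_1$, and Lemma 11 yields a game $\mathcal G^*$ of value $\xi$.

The left cut also computes $S$. Indeed, if $s$ is the sum over the elements of $S$ below $x$, then $x\in S$ if and only if $s+\frac12\cdot4^{-x-1}<\xi$. Hence $\xi$ is not hyperarithmetical. By Lemma 6, every estimate is arithmetical.

(ii) If a scheme erred by less than $1/2$ on every game $\mathcal H_x$ from Lemma 12, then $x\in S$ would be equivalent to $1/2<\mathrm{est}(\mathcal H_x)$. By Lemma 6, $S$ would be arithmetical, a contradiction. ∎

## 6 Upper Bounds

For two colors, Lemmas 11 and 12 cannot be strengthened to any larger class of sets.

**Theorem 13.** *The values of stochastic pushdown games with two colors are exactly the reals in $[0,1]$ with a $\Sigma^1_1$ left cut. For these games, the problems of deciding $\mathrm{val}(\mathcal G)=1$ and $\mathrm{val}(\mathcal G)>0$ are both $\Sigma^1_1$-complete.*

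*Proof.* By Lemmas 11 and 12, it suffices to show that the relation $r<\mathrm{val}(\mathcal G)$ is $\Sigma^1_1$. Note that the value is 1 if and only if this relation holds for all rationals $r<1$.

Let $B_{k,t}$ be the event that at least $k$ of the first $t$ vertices have color 0. Then $W=\bigcap_k\bigcup_tB_{k,t}$. For every strategy $\sigma$,
$$
\inf_\tau\Pr\nolimits^{\sigma,\tau}(W)=\inf_k\inf_\tau\sup_t\Pr\nolimits^{\sigma,\tau}(B_{k,t})=\inf_k\sup_t\min_\tau\Pr\nolimits^{\sigma,\tau}(B_{k,t}).
$$
In the second equality, the direction $\ge$ is clear. For the converse, fix $k$ and let $\beta=\sup_t\min_\tau\Pr^{\sigma,\tau}(B_{k,t})$. The strategies $\tau$ form a compact product of finite-dimensional simplices. The sets $\{\tau\mid\Pr^{\sigma,\tau}(B_{k,t})\le\beta\}$ are closed, non-empty and decreasing in $t$, so they have a common element.

The inner minimum is obtained by backward induction from finitely many of the probabilities used by $\sigma$. Code $\sigma$ by the left cuts of its probabilities. As in Lemma 6, the statement $r<\inf_\tau\Pr^{\sigma,\tau}(W)$ is then arithmetical in $r$, $\mathcal G$ and the code of $\sigma$. Finally, $r<\mathrm{val}(\mathcal G)$ says that some $\sigma$ satisfies this statement. ∎

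## 7 Conclusion

Stair-scores recover the winner of a pushdown parity game when there is no chance, and they recover its value as an iterated limit when there are no players. With two players and chance, no computable family of finite games recovers the value in general, however many limits are nested. Infinite plays of arbitrary counter games can be simulated, and for two colors the resulting complexity is exactly $\Sigma^1_1$.

Our simulation uses both players, since Player 1 has to point to the wrong record in a pile. The formula in the proof of Theorem 13 gives a scheme with two limits for games with two colors in which Player 0 has no choices. We do not know whether a scheme exists when Player 1 has no choices. Example 2 shows only that the iterated limit of Lemma 4 fails there. The simulation also uses several stack symbols, and we leave open whether Theorem 10 holds for one-counter games.
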